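# Matching One Expert Is Enough: On the Tractability of Multi-Agent Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An accurate imitation of a Nash equilibrium can be highly exploitable. Known offline guarantees exclude this through assumptions on coverage, dominance or the continuity of best responses. We determine what a polynomial-time learner can guarantee without any such assumption when it knows the rules of the game. In every two-player general-sum Markov game, an $\epsilon$-accurate estimate of the occupancy measure of the states and of *one* player's actions can be turned, in polynomial time, into an $O(\epsilon/(1-\gamma)^2)$-Nash equilibrium that stays close to the demonstrations. The same rate holds for Behavioral Cloning error $\epsilon$, and the constants are absolute. Demonstrations therefore remove the PPAD-hardness of two-player games, however poorly they cover the state space. The result is sharp in three ways. With three players, the problem is PPAD-hard even given the exact occupancy measure of all players. Our policies use memory, and obtaining the same guarantee with stationary policies is NP-hard. Under the exponential time hypothesis for PPAD, the rate is optimal up to a constant.

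## 1 Introduction

Multi-agent imitation learning (MA-IL) tries to recover an equilibrium from records of equilibrium play. Such records can substitute for an unknown reward function. They may also substitute for a computation: in a board game, an auction or a simulator, the rules are available, but finding an equilibrium is intractable. We study this second use.

The obstacle is that an equilibrium is held in place by what players would do after a deviation, and demonstrations do not show this. Bergerault, Cevher and Mehr (2026) asked when a given imitation error nevertheless yields a bound on the Nash gap that is *consistent* (it vanishes with the error) and *tractable* (it can be computed efficiently). They gave negative results that apply even to a known game. For dominant strategy experts, they proved the bound $2n\epsilon_{\rm BC}/(1-\gamma)^2$, and they extended it under a continuity assumption on best responses.

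Their bounds must hold for every policy with the given error. We let the learner choose the policy, and ask what it can achieve in polynomial time. The answer depends on the number of players.

- In Section 4, we show that with three players even exact demonstrations do not help: finding any approximate equilibrium remains PPAD-hard.
- In Section 5, we show that with two players the worst-case Nash gap at a given error is NP-hard to approximate. It is also NP-hard to repair a clone within the class of stationary policies.
- In Section 6, we prove our main result. With a finite memory, the dominant strategy rate is attainable in **every** two-player game, and it suffices to observe the actions of **one** player. We then show that this rate is optimal for efficient algorithms.

Our algorithms need the rewards and transitions, at least approximately. Some knowledge of the rewards is unavoidable: without it, no offline learner has a consistent guarantee, even with known transitions (Freihaut et al., 2025a).

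## 2 Previous work

**Multi-agent imitation learning.** Tang et al. (2024) showed that matching the expert's occupancy measure does not control exploitability. Freihaut et al. (2025a,b) characterized offline MA-IL with unknown rewards by a concentrability coefficient $\mathcal C_{\max}$, which may be infinite. They removed it by querying the expert at new states. Viano et al. (2026) extended both results to linear Markov games. We use no queries and no concentrability coefficient, and we do not need to observe every player.

**Complexity of equilibria.** Approximate Nash equilibria are hard to compute already in bimatrix games (Chen et al., 2009; Rubinstein, 2016). The closest analogue of our dichotomy concerns repeated games with patient players. These are easy for two players (Littman and Stone, 2005) and hard for three (Borgs et al., 2010). Our Proposition 1 is the minimax punishment argument behind the first result, and Theorem 1 adapts the "kibitzer" of the second. Our main theorems require more, because the learner does not know where its estimate is wrong, the players need not be patient, and one player's strategy may be unobserved.

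**Borrowed techniques.** Promised values as state variables come from Abreu, Pearce and Stacchetti (1990), and linear programs over lotteries of promises from Phelan and Townsend (1991). Trading performance against a fixed opponent for low exploitability is the idea of restricted Nash responses (Johanson et al., 2007). It is folklore that one exact equilibrium strategy of a bimatrix game can be completed to an equilibrium by linear programming. Lemma 5 refines the history-merging argument of Derman and Strauch (1966). Section 5 uses standard long-code list decoding, and is related to the hardness of non-rectangular robust MDPs (Wiesemann et al., 2013).

## 3 Preliminaries

### 3.1 Markov games

Let $G=(\mathcal S,\mathcal A,P,\{r_i\}_{i=1}^n,\nu_0,\gamma)$ be a finite Markov game with rewards in $[-1,1]$, given by explicit rational tables. Action sets may depend on the state. We write $H=1/(1-\gamma)$. In two-player games, $a$ is the action of player 1 and $b$ that of player 2.

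A *policy* maps the history of states and joint actions to a distribution over a player's actions. It is *stationary* if it depends only on the current state. A *profile* consists of one policy per player, with independent randomization. Our algorithms output finite-memory controllers, whose memory may be updated using private randomness. Such a controller defines a policy by Bayes' rule. Theorems 1 and 6 allow any output from which the action probabilities after a given history can be computed in polynomial time.

The occupancy measure of a profile $\pi$ is
$$\rho_\pi(s,\mathbf a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,\mathbf a_t=\mathbf a).$$
Its state marginal is $\mu_\pi$, and its marginal on the state and player 1's action is $\rho^{(1)}_\pi$. The value of player $i$ is $V_i^\pi=H\langle\rho_\pi,r_i\rangle$. We write $\mathrm{TV}$ for half the $\ell_1$ distance.

If two runs are coupled so that their states and actions agree strictly before a random time $J$, then their occupancy measures satisfy
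$$\|\rho-\rho'\|_1\le 2(1-\gamma)\sum_t\gamma^t\,\mathbb P(J\le t)=2\,\mathbb E\gamma^J.\tag{1}$$

### 3.2 Measuring exploitability

Define
$$B_i(\pi_{-i})=\sup_{\pi_i'}V_i^{\pi_i',\pi_{-i}},\qquad \mathrm{Gap}_i(\pi)=B_i(\pi_{-i})-V_i^\pi,\qquad \mathrm{NashGap}(\pi)=\max_i\mathrm{Gap}_i(\pi).$$
Deviations may depend on the whole history. For stationary profiles, this agrees with the definition through stationary deviations. With two players we also use $\Gamma=\mathrm{Gap}_1+\mathrm{Gap}_2$, which lies between $\mathrm{NashGap}$ and $2\,\mathrm{NashGap}$.

### 3.3 Imitation errors

The expert $\pi^E$ is a stationary profile, with occupancy measures $\rho_E$ and $\mu_E$. The learner receives $G$ and one of two inputs. The first is an estimate $\hat\rho$ of $\rho_E$ or of $\rho_E^{(1)}$, with error measured in $\ell_1$. The second is a stationary clone $\hat\pi$, with Behavioral Cloning (BC) error
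$$\epsilon_{\rm BC}=\max_i\ \mathbb E_{s\sim\mu_E}\|\hat\pi_i(\cdot|s)-\pi_i^E(\cdot|s)\|_1 .$$
The complexity results that we cite are stated in Appendix A.

## 4 Exact measure matching: two players against three

We begin with error-free demonstrations.

> *Does the occupancy measure of an equilibrium make an equilibrium easy to find?*

### 4.1 Sufficiency with two players

For a stationary policy $y$ of player 2, let $v^y(s)$ be player 1's best-response value from $s$. The next lemma is Shapley's (1953) iteration with some choices frozen. Its proof is in Appendix C.1.

**Lemma 1.** *Prescribe player 2's action distribution on any subset of the states. In time polynomial in the input size, $H$ and $\log(1/\kappa)$, one can compute a stationary $q$ obeying the prescription such that $v^q\le v^y+\kappa$ at every state, for every stationary $y$ obeying it.*

**Proposition 1.** *Let $\pi^E$ be a Nash equilibrium of a two-player game. From $G$ and $\rho_E$, one can compute a stationary $\pi$ with $\rho_\pi=\rho_E$ and $\mathrm{NashGap}(\pi)\le\eta$, in time polynomial in the input size, $H$ and $\log(1/\eta)$.*

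*Proof.* The measure $\rho_E$ determines $\pi^E$ on the visited states. Apply Lemma 1 to each player with this prescription. Then $\rho_\pi=\rho_E$ and $B_i(\pi_{-i})\le B_i(\pi^E_{-i})+\eta=V_i^\pi+\eta$. ∎

The state marginal alone would not suffice. A bimatrix game followed by an absorbing state has the same $\mu_\pi$ for all $\pi$.

### 4.2 Insufficiency with three players

**Theorem 1.** *The following problem is PPAD-hard. Given a three-player game with $\gamma=1/2$, the exact occupancy measure of a stationary Nash equilibrium, and $1/\eta$ in unary, find any profile with Nash gap at most $\eta$.*

*Proof.* Let $(M_1,M_2)$ be a $k\times k$ bimatrix game with payoffs in $[0,1]$. At the initial state $s_0$, only player 3 moves. It chooses *out*, which leads to a sink, or *in*, which leads to $s_1$.

At $s_1$, players 1 and 2 choose $a,b$ and receive $M_1(a,b)$ and $M_2(a,b)$. Simultaneously, player 3 names a deviation. Naming $a'$ earns $M_1(a',b)-M_1(a,b)$, and naming $b'$ earns $M_2(a,b')-M_2(a,b)$. The game then moves to the sink. All other rewards are zero.

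Suppose players 1 and 2 use an equilibrium of $(M_1,M_2)$ at $s_1$. Entering then earns at most zero, so choosing *out* gives a Nash equilibrium. Its occupancy measure puts mass $1/2$ on $(s_0,\textit{out})$ and $1/2$ on the sink. We can write it down without solving the bimatrix game.

Now let $\pi$ have Nash gap at most $\eta$. Let $\theta$ be its probability of entry, and let $g$ be the larger of the two bimatrix regrets of its play after entry. The corresponding player can gain $\theta g/2$. Player 3 currently earns at most $\theta g/2$ and can earn $g/2$. Hence $\theta g/2\le\eta$ and $(1-\theta)g/2\le\eta$, so $g\le4\eta$. Take $\eta=1/(4k)$ and apply Fact A.1. ∎

Adding dummy players gives the same result for every $n\ge3$. From here on, we consider two players.

## 5 On the infeasibility of tight bounds and stationary repairs

Proposition 1 uses the knowledge of where the estimate can be trusted. A small average error gives no such information. One response is to keep the clone and bound the worst-case Nash gap at its error level. The next theorem shows that no efficient bound of this kind is close to tight.

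**Theorem 2.** *Fix $\epsilon>0$. Given a two-player zero-sum game with $\gamma=1/2$ and a stationary Nash equilibrium $\pi^E$, it is NP-hard to distinguish between the following cases.*

1. *Some stationary clone has $\epsilon_{\rm BC}\le\epsilon$ and Nash gap at least $1/32$.*
2. *Every stationary clone has Nash gap at most $2\epsilon_{\rm BC}$.*

Unless P = NP, every valid and tractable bound is therefore loose by an arbitrarily large factor on some games. This includes bounds built from a computable modulus of best-response continuity.

A second response is to replace the clone by a nearby stationary equilibrium.

**Theorem 3.** *Fix $\epsilon>0$. Given a two-player game with $\gamma=1/2$ and a stationary clone $\hat\pi$, it is NP-hard to distinguish between the following cases.*

1. *Some stationary Nash equilibrium $\pi^E$ has $\epsilon_{\rm BC}\le\epsilon$ and $\|\rho_E-\rho_{\hat\pi}\|_1\le\epsilon$.*
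2. *Every stationary $\pi$ with $\|\rho_\pi-\rho_{\hat\pi}\|_1\le1/16$ has Nash gap greater than $1/40$.*

Both quantities in case 2 are efficiently computable for a given $\pi$. Unless P = NP, no efficient stationary repair can therefore make both vanish with the imitation error, uniformly in the size of the game.

*Proof outline for both theorems.* We encode a labeling of a Label Cover instance as a small set of states at which player 2 changes its action. Player 1 can enter a subgame that tests this set. If the instance is far from satisfiable, no small set passes the test (Lemma 2). Appendices B.1 and B.2 give the proofs.

## 6 Tractable and consistent upper bounds in all two-player games

The hardness in Theorem 3 comes from requiring the same behavior at a state however it was reached. We now drop this requirement.

### 6.1 Controllers that keep promises

We describe the construction for player 2, facing a fixed stationary policy $p$ of player 1. The roles can be exchanged.

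Fix $\kappa\in(0,1)$ with $H/\kappa$ an integer. Let $q$ be given by Lemma 1 with nothing prescribed, and compute $u=v^q$ by linear programming. The memory values allowed at state $s$ are
$$\mathcal M_s=\{m\in\kappa\mathbb Z:\ u(s)\le m\le H\}\cup\{\bot\}.$$
A number $m$ is a promise that player 1 can earn at most $m$ from now on. The value $\bot$ means that the controller has stopped imitating. Put $w(s,m)=m$ and $w(s,\bot)=u(s)$, so that $w(s,\cdot)\ge u(s)$ on $\mathcal M_s$.

**Definition 1 (Promise controller).** A promise controller consists of an initial law $z_0(\cdot|s)$ on $\mathcal M_s$, an action law $x(\cdot|s,m)$, and an update law $z(\cdot|s,m,a,b,s')$ on $\mathcal M_{s'}$. In memory $\bot$, it plays $q$ and stays in $\bot$. For every $s$, every $m\in\mathcal M_s$ and every action $a$, it satisfies
$$\sum_b x(b|s,m)\Big[r_1(s,a,b)+\gamma\sum_{s',m'}P(s'|s,a,b)\,z(m'|s,m,a,b,s')\,w(s',m')\Big]\le w(s,m).\tag{2}$$

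By the Bellman equation for $u$, the *default rule* "play $q$ and move to $\bot$" always satisfies (2).

Run a promise controller against $p$, and let $T$ be the first time its memory is $\bot$. We record
$$U=\mathbb E\,w(s_0,m_0),\qquad F(s,m)=\sum_t\gamma^t\,\mathbb P(s_t=s,m_t=m),\qquad X(s,m,b)=F(s,m)\,x(b|s,m).$$
Three further statistics are linear in these:
$$\tau=\mathbb E\gamma^T=(1-\gamma)\sum_sF(s,\bot),\qquad F^\circ(s)=\sum_{m\ne\bot}F(s,m),$$
$$\rho(s,a,b)=(1-\gamma)\,p(a|s)\sum_mX(s,m,b).$$

In the next three lemmas, "polynomial" means polynomial in the input size, $H$ and $1/\kappa$. They are proved in Appendices C.2–C.4. The first says that we can optimize over promise controllers.

**Lemma 3.** *Every promise controller $\sigma$ satisfies $B_1(\sigma)\le U$. The set of triples $(U,F,X)$ of promise controllers is a linear image of an explicit polytope of polynomial size. A controller can be recovered from any rational point of that polytope in polynomial time.*

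The second says that some promise controller shadows the expert, even though $p$ is only an approximation of $\pi_1^E$.

**Lemma 4.** *Let $\pi^E$ be any stationary profile, and put $e(s)=\mathrm{TV}(p(\cdot|s),\pi_1^E(\cdot|s))$. There is a promise controller that plays $\pi_2^E$ before time $T$ and satisfies*
$$U\le B_1(\pi_2^E)+2H\kappa,\qquad F^\circ\le H\mu_E,\qquad \tau\le H\langle\mu_E,e\rangle,\qquad \|\rho-\rho_E\|_1\le2H\langle\mu_E,e\rangle.$$

The memory of a promise controller is hidden, so optimizing against it would be a partially observed problem. The third lemma makes the memory a function of the public history.

**Lemma 5.** *From a promise controller, one can construct in polynomial time a policy $\sigma'$ with polynomially many memory values and deterministic memory updates, including an absorbing value $\bot$. Its statistics against $p$, marked with primes, satisfy*
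$$B_1(\sigma')\le U+H\kappa,\qquad \tau'\le2\tau+\kappa,\qquad F^{\circ\prime}\le2F^\circ,\qquad \|\rho'-\rho\|_1\le2\tau'.$$

### 6.2 Matching one expert

**Theorem 4 (Main theorem).** *There is an algorithm that takes a two-player Markov game, a distribution $\hat\rho$ on $\mathcal S\times\mathcal A_1$ and $\eta\in(0,1]$, runs in time polynomial in the input size, $H$ and $1/\eta$, and outputs a profile $\pi$ of finite-memory controllers with the following property. For every stationary profile $\pi^E$, with $\epsilon=\|\hat\rho-\rho_E^{(1)}\|_1$,*
$$\Gamma(\pi)+H\,\|\rho_\pi^{(1)}-\hat\rho\|_1\ \le\ \Gamma(\pi^E)+55H^2\epsilon+\eta .$$
*In particular, if $\pi^E$ is a Nash equilibrium, then*
$$\mathrm{NashGap}(\pi)\le\frac{55\,\epsilon}{(1-\gamma)^2}+\eta .$$
*If $\hat\rho$ is a distribution on $\mathcal S\times\mathcal A_1\times\mathcal A_2$, the same holds with $\rho$ in place of $\rho^{(1)}$.*

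The algorithm does not need to know $\epsilon$, and the expert may be only an approximate equilibrium.

The idea is to construct a substitute for the unobserved player 2 and to penalize it for visiting any state more often than the demonstrations do. The estimate of player 1 is then accurate along the substitute's play, wherever its errors lie. Consequently the true $\pi^E_1$ is a good partner for the substitute, and a second linear program finds a partner that is nearly as good.

*Proof.* Let $\kappa=H/\lceil17H^2/\eta\rceil$. Factor the $(s,a)$-marginal of $\hat\rho$ as $\hat\mu(s)\,p(a|s)$, with $p$ arbitrary where $\hat\mu=0$. Define
$$\psi(\rho)=-H\langle\rho,r_1+r_2\rangle+H\|\rho^{(1)}-\hat\rho\|_1,\qquad \Xi=\tau+\sum_s\big(F^\circ(s)-H\hat\mu(s)\big)_+ .$$
For the last claim of the theorem, use $\rho$ in place of $\rho^{(1)}$ in $\psi$. Both functions are convex and piecewise linear, and $\psi$ is $3H$-Lipschitz in $\ell_1$. The quantity to be bounded equals $B_1(\pi_2)+B_2(\pi_1)+\psi(\rho_\pi)$.

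The algorithm has three steps.

1. Find a promise controller of player 2 that minimizes $U+\psi(\rho)+24H\,\Xi$ against $p$.
2. Apply Lemma 5 to it, and call the result $\pi_2$.
3. Add the memory of $\pi_2$ to the state. This gives a game $G'$ of polynomial size in which $\pi_2$ is stationary. In $G'$, let $\pi_1$ be the promise controller of player 1 that minimizes its own $U+\psi(\rho)$ against $\pi_2$, with occupancy measures projected back to $G$.

Steps 1 and 3 are linear programs by Lemma 3. The memory of $\pi_2$ is a function of the history, so $G$ and $G'$ have the same policies and values. Below, $U,\rho,\tau,F^\circ,\Xi$ refer to the controller of Step 1, and primed statistics refer to $\pi_2$.

*The error of $p$.* Let $e(s)=\mathrm{TV}(p(\cdot|s),\pi_1^E(\cdot|s))$. At each state,
$$\mu_E\,(p-\pi_1^E)=(\hat\mu p-\mu_E\pi_1^E)+(\mu_E-\hat\mu)\,p,$$
$$\hat\mu\,(p-\pi_1^E)=(\hat\mu p-\mu_E\pi_1^E)+(\mu_E-\hat\mu)\,\pi_1^E.$$
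Each term on the right has total $\ell_1$ norm at most $\epsilon$. Hence
$$\langle\mu_E,e\rangle\le\epsilon,\qquad\langle\hat\mu,e\rangle\le\epsilon,\qquad \sum_s(\mu_E(s)-\hat\mu(s))_+\le\epsilon/2.\tag{3}$$

*Step 1.* By (3), the controller of Lemma 4 has penalty $\Xi$ at most $\frac32H\epsilon$, and its occupancy measure is within $2H\epsilon$ of $\rho_E$. The minimizer therefore satisfies
$$U+\psi(\rho)+24H\,\Xi\le B_1(\pi_2^E)+\psi(\rho_E)+42H^2\epsilon+2H\kappa.\tag{4}$$

*Step 2.* Couple the runs of $(p,\pi_2)$ and $(\pi_1^E,\pi_2)$, using a maximal coupling for player 1's actions and common randomness otherwise. Let $J$ be the first disagreement, and let $T'$ be the time at which $\pi_2$ reaches $\bot$ in the first run. Splitting on whether $J\ge T'$ gives
$$\mathbb E\gamma^J\le\tau'+\langle F^{\circ\prime},e\rangle.$$
By Lemma 5, (3) and $e\le1$,
$$\langle F^{\circ\prime},e\rangle\le2\langle F^\circ,e\rangle\le2H\epsilon+2(\Xi-\tau).$$
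Combining (1) with the remaining bounds of Lemma 5,
$$\|\rho_{\pi_1^E,\pi_2}-\rho\|_1\le4\tau'+4H\epsilon+4(\Xi-\tau)\le8\,\Xi+4H\epsilon+4\kappa .$$
Since $\psi$ is $3H$-Lipschitz and $B_1(\pi_2)\le U+H\kappa$,
$$B_1(\pi_2)+\psi(\rho_{\pi_1^E,\pi_2})\le U+\psi(\rho)+24H\,\Xi+12H^2\epsilon+13H\kappa.\tag{5}$$

*Step 3.* Apply Lemma 4 in $G'$, with the roles exchanged, to the stationary profile $(\pi_1^E,\pi_2)$. The fixed opponent is exactly $\pi_2$, so the error function of that lemma is zero. By Lemma 3 and optimality,
$$B_2(\pi_1)+\psi(\rho_\pi)\le B_2(\pi_1^E)+\psi(\rho_{\pi_1^E,\pi_2})+2H\kappa.\tag{6}$$

Adding (4), (5) and (6) gives
$$B_1(\pi_2)+B_2(\pi_1)+\psi(\rho_\pi)\le B_1(\pi_2^E)+B_2(\pi_1^E)+\psi(\rho_E)+54H^2\epsilon+17H\kappa .$$
The first three terms on the right sum to $\Gamma(\pi^E)+H\epsilon$. Finally, $H\ge1$ and $17H\kappa\le\eta$. ∎

**Corollary 1.** *Let $\pi^E$ be a stationary Nash equilibrium of a known two-player game. From*
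$$N=O\!\left(\frac{|\mathcal S||\mathcal A_1|+\log(1/\delta)}{(1-\gamma)^4\,\epsilon^2}\right)$$
*independent samples of $\rho_E^{(1)}$, one can compute an $\epsilon$-Nash equilibrium with probability at least $1-\delta$, in time polynomial in the size of the game, $H$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* By Jensen's and McDiarmid's inequalities, the empirical distribution has $\ell_1$ error at most $\sqrt{|\mathcal S||\mathcal A_1|/N}+\sqrt{2\ln(1/\delta)/N}$ with probability at least $1-\delta$. Apply Theorem 4. ∎

For comparison, the bound of Freihaut et al. (2025a) for BC, which does not use the rewards, needs both players' actions and has an extra factor $\mathcal C_{\max}^2$.

**Approximate models.** Suppose the rewards are known to within $\xi$, and $\nu_0$ and each transition law to within $\xi$ in $\ell_1$. By (1), every occupancy measure changes by at most $H\xi$, and every value by at most $2H^2\xi$. Theorem 4 allows an inexact expert, so running it on the approximate model costs an additive $O(H^3\xi)$. A simulator of the game is therefore enough.

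### 6.3 Repairing a behavioral clone

When both players have been cloned, no estimate of the state distribution is needed.

**Theorem 5.** *There is an algorithm that takes a two-player Markov game, a stationary profile $\hat\pi$ and $\eta\in(0,1]$, runs in time polynomial in the input size, $H$ and $1/\eta$, and outputs a profile $\pi$ of finite-memory controllers with the following property. For every stationary profile $\pi^E$, with respect to which $\hat\pi$ has error $\epsilon_{\rm BC}$,*
$$\Gamma(\pi)+H\|\rho_\pi-\rho_{\hat\pi}\|_1\le\Gamma(\pi^E)+16H^2\epsilon_{\rm BC}+\eta .$$

*Proof outline.* Each player separately minimizes its promise plus a penalty for departing from its clone while facing the other clone. Lemma 4 bounds both optima, and a coupling shows that the two penalties control the joint play. The full proof is in Appendix C.5.

Bergerault et al. (2026) prove the bound $4H^2\epsilon_{\rm BC}$ for the unmodified clone of a two-player dominant strategy equilibrium. After repair, the same bound holds up to a factor of four for every stationary equilibrium of every two-player game. By Theorem 3, the memory cannot be removed from Theorem 5, or from the full-measure version of Theorem 4, unless P = NP.

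### 6.4 Optimality of the rate

With unlimited time, a learner who knows $G$ can reach Nash gap zero, so any lower bound must be computational. Measure matching error $\epsilon$ changes values by only $H\epsilon$, which suggests that the factor $H^2$ might be improved. The next theorem rules this out.

**Theorem 6.** *Assume the exponential time hypothesis for PPAD. There is an absolute constant $c>0$ such that the following holds for all fixed rationals $\gamma\in[1/2,1)$ and $\epsilon\in(0,1-\gamma]$. Suppose an algorithm receives a two-player game with discount $\gamma$ and a stationary $\hat\pi$ satisfying both $\epsilon_{\rm BC}\le\epsilon$ and $\|\rho_{\hat\pi}-\rho_E\|_1\le\epsilon$ for some stationary Nash equilibrium $\pi^E$. If it always outputs a profile with Nash gap at most $cH^2\epsilon$, then it does not run in polynomial time.*

*Proof outline.* We place a bimatrix game in a state of occupancy $\Theta(\epsilon)$, so that the demonstrations may omit its solution. This state is reached with discounted probability $\Theta(H\epsilon)$, and its outcome is worth $\Theta(H)$. Appendix B.3 gives the proof.

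## 7 Conclusion

When the rules are known, the tractability of offline MA-IL is decided by the number of players. With two, inaccurate demonstrations of one player yield an approximate equilibrium in polynomial time, at a rate that is optimal under a standard complexity hypothesis. With three, exact demonstrations of everyone leave the problem PPAD-hard.

Our equilibria are evaluated from the initial distribution and need not be subgame perfect. The running time is polynomial in the number of states. Two questions remain: whether the linear programs can be replaced by methods suited to large state spaces, and which structured games with more players admit the same guarantee.

## A Additional background

Bimatrix payoffs lie in $[0,1]$.

**Fact A.1** (Chen et al., 2009). Finding a $1/k$-Nash equilibrium of a $k\times k$ bimatrix game is PPAD-hard.

**Fact A.2** (Rubinstein, 2016). The exponential time hypothesis for PPAD states that End-of-the-Line instances of size $N$ require time $2^{\tilde\Omega(N)}$. Under this hypothesis, there is a constant $\epsilon_*>0$ such that finding an $\epsilon_*$-Nash equilibrium of a $k\times k$ bimatrix game requires time $k^{\log^{1-o(1)}k}$.

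A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a nonempty relation $R_{uv}\subseteq\Sigma^2$ for each edge $uv$. A labeling $\ell$ satisfies the edge if $(\ell(u),\ell(v))\in R_{uv}$.

**Fact A.3** (Arora et al., 1998; Raz, 1998). For every $\delta_0>0$, there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta_0$ of the edges.

## B Proofs of hardness results

### B.1 A test for small sets of states

Fix an integer $Q\ge2$ with $1/(2Q)\le\epsilon$. Take an instance from Fact A.3 with $\delta_0=1/(16\,(64Q)^2)$.

The *test states* are the pairs $(v,\omega)$ of a vertex $v$ and a word $\omega\in[Q]^\Sigma$. Their number is linear in the number of vertices. Let $\lambda$ be the law obtained by choosing a uniform edge, a uniform endpoint $v$ of it, and a uniform $\omega$.

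For a function $f$ from test states to $[0,1]$, put $\bar f_v=\mathbb E_\omega f(v,\omega)$ and $f_v(\alpha)=\mathbb E_\omega[f(v,\omega)\mid\omega_\alpha=1]$. Define
$$\mathrm{mass}(f)=\mathbb E_\lambda f,\qquad \mathrm{score}(f)=\mathbb E_{uv}\max_{(\alpha,\alpha')\in R_{uv}}\frac{f_u(\alpha)+f_v(\alpha')}{2}.$$

**Lemma 2.** *If a labeling $\ell$ satisfies every edge, then $f^\ell(v,\omega)=\mathbf 1\{\omega_{\ell(v)}=1\}$ has mass $1/Q$ and score $1$. If every labeling satisfies at most a fraction $\delta_0$ of the edges, then $\mathrm{score}(f)\le5/8+\mathrm{mass}(f)$ for every $f$.*

*Proof.* The first claim is immediate. For the second, the functions
$$\chi_\alpha(\omega)=\frac{Q\,\mathbf 1\{\omega_\alpha=1\}-1}{\sqrt{Q-1}}$$
are orthonormal, and $f_v(\alpha)-\bar f_v=\sqrt{Q-1}\;\mathbb E_\omega[f(v,\omega)\chi_\alpha(\omega)]$. Bessel's inequality gives $\sum_\alpha(f_v(\alpha)-\bar f_v)^2\le Q$. The list $L_v=\{\alpha:f_v(\alpha)>\bar f_v+1/8\}$ therefore has at most $64Q$ elements.

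Call an edge good if $R_{uv}$ meets $L_u\times L_v$. Labeling each vertex uniformly from its list, or arbitrarily if the list is empty, satisfies each good edge with probability at least $(64Q)^{-2}$. Hence at most $1/16$ of the edges are good.

On any other edge, every allowed pair has a label outside its list. The maximum in the score is then at most $(1+\bar f_u+\bar f_v+1/8)/2$. Averaging gives $\mathrm{score}(f)\le1/16+9/16+\mathrm{mass}(f)$. ∎

### B.2 Proofs of Theorems 2 and 3

Both games have $\gamma=1/2$ and the following transitions.

- The initial state is $s_0$ with probability $1/2$, and is otherwise a test state drawn from $\lambda$.
- At $s_0$, player 1 chooses *out*, leading to a sink, or *in*, leading to a uniform edge $uv$.
- At an edge, a designated player chooses $(\alpha,\alpha')\in R_{uv}$. With probability $1/2$, the next state is $(u,\omega)$ with $\omega$ uniform subject to $\omega_\alpha=1$. Otherwise it is $(v,\omega)$ with $\omega$ uniform subject to $\omega_{\alpha'}=1$.
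- At a test state, player 2 chooses $b\in\{0,1\}$, and the game moves to the sink.

Unspecified rewards are zero. For a stationary profile, let $\theta$ be the probability of *in*, and let $f$ give the probability of $b=1$ at each test state. Let $h$ be the probability of $b=1$ after entry, so that $h\le\mathrm{score}(f)$. When $\theta=0$, the state occupancy is $1/4$ at $s_0$, $\lambda/4$ on the test states, and zero on the edges.

*Proof of Theorem 2.* Player 1 chooses the labels. It receives $3/16$ for *out* and $b$ at a test state, and $r_2=-r_1$. The expert chooses *out*, arbitrary labels, and $b=0$ everywhere. This is a Nash equilibrium. Any stationary clone has $\epsilon_{\rm BC}=\frac12\max\{\theta,\mathrm{mass}(f)\}$ and
$$\mathrm{Gap}_1=\tfrac18\big[\max\{\tfrac34,\mathrm{score}(f)\}-\tfrac34(1-\theta)-\theta h\big],\qquad \mathrm{Gap}_2=\tfrac12\,\mathrm{mass}(f)+\tfrac18\theta h .$$

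If the instance is satisfiable, take $\theta=0$ and $f=f^\ell$. Then $\epsilon_{\rm BC}=1/(2Q)$ and $\mathrm{Gap}_1=1/32$. In the other case, Lemma 2 gives $\mathrm{Gap}_1\le(\mathrm{mass}(f)+\theta)/8$, so both gaps are at most $2\epsilon_{\rm BC}$. ∎

*Proof of Theorem 3.* Now player 2 chooses the labels. Player 1 receives $1-b$ at a test state, and $r_2=0$. The clone chooses *out*, arbitrary labels, and $b=0$ everywhere.

Suppose $\ell$ satisfies the instance. Let the expert choose *out*, the labels of $\ell$, and $b=f^\ell$. Entry earns zero, so this is a Nash equilibrium. Both errors equal $1/(2Q)$.

In the other case, take any stationary $\pi$. It puts mass at least $(\theta+\mathrm{mass}(f))/4$ on pairs to which $\rho_{\hat\pi}$ gives no mass. Thus $\|\rho_\pi-\rho_{\hat\pi}\|_1\le1/16$ implies $\theta+\mathrm{mass}(f)\le1/8$. Lemma 2 then gives $h\le3/4$, so
$$\mathrm{Gap}_1=\tfrac18(1-\theta)(1-h)\ge\tfrac7{256}>\tfrac1{40}.\qquad∎$$

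### B.3 Proof of Theorem 6

Let $(M_1,M_2)$ be a $k\times k$ bimatrix game, and put $\theta=\epsilon/3$. At the initial state $s_0$, nobody has a choice. The game moves to $s_1$ with probability $\theta$ and otherwise stays. At $s_1$, the players choose $(a,b)$. The game then moves to an absorbing state $(o_1,o_2)\in\{0,1\}^2$, whose coordinates are independent with means $M_i(a,b)$. Player $i$ receives $o_i$ at every step in that state, and nothing elsewhere.

Playing an equilibrium $(x^*,y^*)$ of the bimatrix game at $s_1$ gives a stationary Nash equilibrium $\pi^E$.

For $t\ge1$, let $W_t=\gamma^t\theta(1-\theta)^{t-1}$ be the discounted probability of reaching $s_1$ at time $t$. Since $\gamma\ge1/2$ and $\theta\le1-\gamma$,
$$W:=\sum_tW_t=\frac{\gamma\theta}{1-\gamma+\gamma\theta}\in\Big[\frac{\theta H}4,\ \theta H\Big].$$

*Producing a valid input.* The occupancy of $s_1$ is $(1-\gamma)W\le\theta$. Every stationary clone thus has $\epsilon_{\rm BC}\le2\theta$. Its measure matching error is at most $2\theta+\theta Hd$, where $d$ is the $\ell_1$ distance between its law of $(o_1,o_2)$ and the expert's.

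As in Lipton et al. (2003), draw $K=\lceil8H^2\rceil$ actions from each of $x^*$ and $y^*$, and use the two empirical distributions. Each of the four outcome probabilities is estimated without bias. It changes by at most $1/K$ when one of the $2K$ draws changes, so its variance is at most $1/(2K)$ by the Efron–Stein inequality. Hence $\mathbb E\,d\le4/\sqrt{2K}\le1/H$.

One of the at most $k^{2K}$ empirical pairs is therefore a valid input. Since $K$ is fixed, we can run the algorithm on all of them in polynomial time, stopping each run at its time bound.

*Decoding.* Let $\pi$ be the output on a valid input. There is a unique history reaching $s_1$ at time $t$. Let $g_i(t)$ be player $i$'s bimatrix regret after that history. Then $\mathrm{Gap}_i(\pi)=\gamma H\sum_tW_t\,g_i(t)$.

The times $t\le\lceil H\rceil$ carry at least half of $W$. One of them must satisfy
$$g_1(t)+g_2(t)\le\frac{4\,\mathrm{NashGap}(\pi)}{\gamma HW}\le\frac{96\,\mathrm{NashGap}(\pi)}{H^2\epsilon}\le96c.$$
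Take $c=\epsilon_*/96$. Testing all these pairs of strategies finds an $\epsilon_*$-Nash equilibrium in polynomial time, contradicting Fact A.2. ∎

## C Proofs of upper bounds

### C.1 Proof of Lemma 1

Define
$$(\mathcal T_yv)(s)=\max_a\sum_by(b|s)\Big[r_1(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)\,v(s')\Big].$$
Let $\mathcal Tv$ be the statewise minimum over all $y$ obeying the prescription. It is computed by one linear program per state. All these operators are monotone $\gamma$-contractions, and $\mathcal T\le\mathcal T_y$. The fixed point $v^*$ of $\mathcal T$ therefore satisfies $v^*\le v^y$.

Iterate $\mathcal T$, rounding to multiples of $\kappa/(16H^2)$. After $O(H\log(2H/\kappa))$ rounds we obtain $v$ with $\|\mathcal Tv-v\|_\infty\le\kappa/(2H)$. Choose $q$ with $\mathcal T_qv=\mathcal Tv$. Both $v^q$ and $v^*$ lie within $\kappa/2$ of $v$. ∎

### C.2 Proof of Lemma 3

Against any policy of player 1, inequality (2) makes $\sum_{j<t}\gamma^jr_1(s_j,a_j,b_j)+\gamma^tw(s_t,m_t)$ a bounded supermartingale. Hence $B_1(\sigma)\le U$.

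The polytope has nonnegative variables $Z_0(s,m)$, $F(s,m)$, $X(s,m,b)$ and $Z(s,m,a,b,s',m')$, where $m\in\mathcal M_s$ and $m'\in\mathcal M_{s'}$. For all values of the free indices, we impose
$$\sum_mZ_0(s,m)=\nu_0(s),\qquad\sum_bX(s,m,b)=F(s,m),\qquad\sum_{m'}Z(s,m,a,b,s',m')=X(s,m,b),$$
$$F(s',m')=Z_0(s',m')+\gamma\sum_{s,m,a,b}p(a|s)\,P(s'|s,a,b)\,Z(s,m,a,b,s',m'),$$
$$\sum_b\Big[X(s,m,b)\,r_1(s,a,b)+\gamma\sum_{s',m'}P(s'|s,a,b)\,Z(s,m,a,b,s',m')\,w(s',m')\Big]\le F(s,m)\,w(s,m).$$
We also require $X(s,\bot,b)=F(s,\bot)\,q(b|s)$, and $Z(s,\bot,a,b,s',m')=0$ for $m'\ne\bot$. Set $U=\sum_{s,m}Z_0(s,m)\,w(s,m)$.

Every promise controller gives a feasible point through $Z_0=\nu_0z_0$ and $Z=Xz$.

Conversely, given a feasible point, set $z_0=Z_0/\nu_0$, $x=X/F$ and $z=Z/X$. Where a denominator vanishes, take $q$ as the action law and $\bot$ as the memory. Inequality (2) holds by division where $F>0$, and by the default rule where $F=0$. The identities $Z_0=\nu_0z_0$, $X=Fx$ and $Z=Xz$ hold everywhere. So $F$ solves the discounted flow equation of this controller, whose solution is unique because $\gamma<1$. ∎

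### C.3 Proof of Lemma 4

Let $v=v^{\pi_2^E}$ and define
$$m(s)=\min\big\{H,\ \kappa\lceil v(s)/\kappa+H\rceil\big\}.$$
Lemma 1 gives $u\le v+\kappa$, and also $u\le H$. Thus $m(s)\in\mathcal M_s$.

The controller starts in memory $m(s_0)$. At $(s,m(s))$, it plays $\pi_2^E(\cdot|s)$. After seeing $a$, it moves to $\bot$ with probability $(1-\pi_1^E(a|s)/p(a|s))_+$, taken to be zero if $p(a|s)=0$. Otherwise it moves to $m(s')$. At all other memory values, it follows the default rule.

*Promises.* Both possible next values of $w$ are at most $\min\{H,\ v(s')+(H+1)\kappa\}$. By the Bellman equation for $v$, the left side of (2) is at most $v(s)+\gamma(H+1)\kappa\le v(s)+H\kappa$. It is also at most $1+\gamma H=H$. So (2) holds, and $U\le B_1(\pi_2^E)+2H\kappa$.

*Statistics.* Before time $T$, the probability that player 1 plays $a$ and the controller does not move to $\bot$ is $\min\{p(a|s),\pi_1^E(a|s)\}$. By induction, $\mathbb P(s_t=s,\ t<T)\le\mathbb P_{\pi^E}(s_t=s)$, so $F^\circ\le H\mu_E$.

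At $s$, the controller moves to $\bot$ with probability $e(s)$. Hence $\tau=\gamma\langle F^\circ,e\rangle\le H\langle\mu_E,e\rangle$.

Finally, both $\rho$ and $\rho_E$ dominate the measure
$$(1-\gamma)\,F^\circ(s)\,\min\{p(a|s),\pi_1^E(a|s)\}\,\pi_2^E(b|s).$$
Its mass is $1-\tau-(1-\gamma)\langle F^\circ,e\rangle=1-\langle F^\circ,e\rangle$. Therefore $\|\rho-\rho_E\|_1\le2\langle F^\circ,e\rangle\le2H\langle\mu_E,e\rangle$. ∎

### C.4 Proof of Lemma 5

We track a distribution over the hidden memory, and merge histories whose expected promises are close.

A *belief* at $s$ is a distribution $\beta$ on $\mathcal M_s$. Write $w(s,\beta)=\sum_m\beta(m)\,w(s,m)$, which is at least $u(s)$. Let $t^*=\lceil H\ln(1/\kappa)\rceil$, so that $\gamma^{t^*}\le\kappa$.

*Construction.* The memory of $\sigma'$ is either $\bot$ or a node $n=(t,s,k)$, with $t<t^*$ and an integer $|k|\le H/\kappa$. In $\bot$, it plays $q$ forever. Each node in use carries a belief $\beta_n$ and plays
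$$x_n=\sum_m\beta_n(m)\,x(\cdot|s,m).$$

We construct the nodes in order of $t$. An *arrival* at time 0 is a state $s$, with belief $z_0(\cdot|s)$. An arrival at time $t+1$ is a tuple $(n,a,b,s')$ with $n=(t,s,k)$ and $x_n(b)>0$. Its belief is
$$\beta(m')=\frac1{x_n(b)}\sum_m\beta_n(m)\,x(b|s,m)\,z(m'|s,m,a,b,s').$$

An arrival at time $t$ in state $s$ is sent to $\bot$ if $\beta(\bot)\ge1/2$ or $t=t^*$. Otherwise it is sent to the node $(t,s,\lceil w(s,\beta)/\kappa\rceil)$. Tuples with $x_n(b)=0$ are sent to $\bot$, so the update is defined on every history.

The belief $\beta_n$ is the average of the beliefs sent to $n$, weighted by the probabilities of their arrivals under $(p,\sigma')$. These probabilities depend only on earlier layers. If they all vanish, we use any one of those beliefs. In both cases,
$$\beta_n(\bot)<\tfrac12,\qquad w(s,\beta_n)\le w(s,\beta)+\kappa\quad\text{for every belief }\beta\text{ sent to }n.\tag{7}$$

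There are polynomially many nodes. If beliefs are stored without normalization, each layer is obtained from the previous one by sums of products with input numbers. Bit lengths then grow linearly in $t$, so the construction takes polynomial time.

*Best-response value.* Assign the value $w(s,\beta_n)$ to node $n$, and $u(s)$ to memory $\bot$. Average (2) over $m\sim\beta_n$. For every $a$, the expected reward plus $\gamma$ times the expected $w(s',\beta)$ of the next arrival is then at most $w(s,\beta_n)$.

Sending an arrival to a node raises its value by at most $\kappa$, by (7). Sending it to $\bot$ does not raise it. In $\bot$, the Bellman equation for $u$ applies. Summing these errors with discounting, including the one at time 0, gives $B_1(\sigma')\le U+H\kappa$.

*Comparison of the two runs.* Let $d_t$ be the law of $(s_t,m_t)$ for the original controller against $p$, and let $\mathcal K$ be the transition kernel of this chain. For the run of $(p,\sigma')$, put
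$$d_t'(s,m)=\sum_{n=(t,s,k)}\mathbb P(n_t=n)\,\beta_n(m).$$
Let $c_t(s,m)$ be the corresponding sum of probability times belief over the arrivals sent to $\bot$ at time $t$. Its total mass is $\mathbb P(T'=t)$, where $T'$ is the time at which $\sigma'$ reaches $\bot$.

By construction, $d_0'+c_0=d_0$ and $d_{t+1}'+c_{t+1}=d_t'\mathcal K$. Therefore
$$d_t=d_t'+\sum_{j\le t}c_j\,\mathcal K^{t-j}.\tag{8}$$

For $j<t^*$, at least half the mass of $c_j$ is on $m=\bot$, which is absorbing for $\mathcal K$. So (8) gives $\mathbb P(T'\le t)\le2\,\mathbb P(T\le t)$ for $t<t^*$. Multiplying by $(1-\gamma)\gamma^t$ and summing yields $\tau'\le2\tau+\kappa$.

By (7) and (8),
$$\mathbb P(s_t=s,\ t<T')=\sum_md_t'(s,m)\le2\sum_{m\ne\bot}d_t'(s,m)\le2\sum_{m\ne\bot}d_t(s,m).$$
Hence $F^{\circ\prime}\le2F^\circ$.

Finally, the laws of $(s_t,a_t,b_t)$ in both runs dominate $\sum_md_t'(s,m)\,p(a|s)\,x(b|s,m)$, which has mass $\mathbb P(T'>t)$. Their $\ell_1$ distance is thus at most $2\,\mathbb P(T'\le t)$. Discounted averaging gives $\|\rho'-\rho\|_1\le2\tau'$. ∎

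### C.5 Proof of Theorem 5

Let $\kappa=H/\lceil4H^2/\eta\rceil$. For each player $j$, with opponent $i$, consider promise controllers of $j$ run against $p=\hat\pi_i$. Define
$$\begin{aligned}
D_j&=\tau+\frac12\sum_s\sum_{m\ne\bot}\big\|X(s,m,\cdot)-F(s,m)\,\hat\pi_j(\cdot|s)\big\|_1\\
&=\mathbb E\Big[\gamma^T+\sum_{t<T}\gamma^t\,\mathrm{TV}\big(x(\cdot|s_t,m_t),\hat\pi_j(\cdot|s_t)\big)\Big].
\end{aligned}$$
Let $\pi_j$ minimize $U+6HD_j$. This is a linear program by Lemma 3.

Put $e_l(s)=\mathrm{TV}(\hat\pi_l(\cdot|s),\pi_l^E(\cdot|s))$ for $l=1,2$. The controller of Lemma 4 has $D_j\le H\langle\mu_E,e_1+e_2\rangle\le H\epsilon_{\rm BC}$. The minimizer therefore satisfies
$$B_i(\pi_j)+6HD_j\le B_i(\pi_j^E)+6H^2\epsilon_{\rm BC}+2H\kappa.\tag{9}$$

Now generate a run of $\hat\pi$, and simulate both controllers along it. At each step, controller $j$ proposes an action that is maximally coupled with player $j$'s action in the run, using independent randomness for the two players. It updates its memory from the observed transition. Let $J_j$ be the first time its memory is $\bot$ or its proposal differs from the run.

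The probability that the proposal and the run agree on a given action is at most the controller's own probability of that action. By induction,
$$\mathbb P(s_t=s,\ m_t=m,\ J_j\ge t)\le\mathbb P_{\hat\pi_i,\pi_j}(s_t=s,\ m_t=m,\ T\ge t).$$
Hence $\mathbb E\gamma^{J_j}\le D_j$.

Before $\min\{J_1,J_2\}$, the run agrees with a run of $\pi=(\pi_1,\pi_2)$. With $D=D_1+D_2$, inequality (1) gives $\|\rho_\pi-\rho_{\hat\pi}\|_1\le2D$. A maximal coupling of $\hat\pi$ with $\pi^E$ likewise gives $\|\rho_{\hat\pi}-\rho_E\|_1\le2H\langle\mu_E,e_1+e_2\rangle\le2H\epsilon_{\rm BC}$. Consequently
$$V_1^\pi+V_2^\pi\ge V_1^{\pi^E}+V_2^{\pi^E}-4HD-4H^2\epsilon_{\rm BC}.$$

Summing (9) over both players and subtracting this inequality,
$$\Gamma(\pi)+2HD\le\Gamma(\pi^E)+16H^2\epsilon_{\rm BC}+4H\kappa .$$
The theorem follows from $2HD\ge H\|\rho_\pi-\rho_{\hat\pi}\|_1$ and $4H\kappa\le\eta$. ∎
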